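# The critical batch size of heavy ball momentum for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy ball momentum accelerates stochastic gradient descent only when the minibatches are large enough. We determine how large they must be for linear least squares. For an arbitrary full-rank data matrix with $d$ columns, condition number $\kappa$ and smoothed condition number $\bar\kappa$, a batch size of order $d\bar\kappa/\sqrt\kappa$ gives the accelerated linear rate. This lowers the requirement of Bollapragada, Chen and Ward by a factor $\kappa\log d$. It also replaces the term $\sqrt{d\bar\kappa}$ in the iteration bound of Garg and Dereziński by $\sqrt\kappa$. In mean square, the order is optimal for every matrix of stable rank at least two, whatever the sampling probabilities. More precisely, for each spectrum, step-size, momentum parameter and target rate, we give the exact worst-case batch size in closed form. The proofs rest on an energy identity and a symmetrization of the second-moment recursion.

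## 1. Introduction

Momentum and minibatching are routinely combined in large-scale optimization. With one sample per step, heavy ball momentum can fail to improve on stochastic gradient descent (SGD) (Kidambi et al., 2018). With exact gradients, it reduces the iteration count on quadratics to its square root (Polyak, 1964). This paper locates the transition between the two.

Let $A\in\mathbb R^{n\times d}$ have rank $d\ge2$ and rows $a_j^{\mathsf T}$, and let $b\in\mathbb R^n$. We seek the minimizer $x^*$ of
$$f(x)=\tfrac12\|Ax-b\|^2 .$$
Write $H=A^{\mathsf T}A$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Its condition number and smoothed condition number are
$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \bar\kappa=\frac{\operatorname{tr}H}{d\,\lambda_{\min}} .$$

Minibatch heavy ball momentum (Minibatch-HBM) has a step-size $\alpha>0$ and a momentum parameter $\beta\in\mathbb R$. It starts from $x_1=x_0$ and computes, for $k\ge1$,
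$$x_{k+1}=x_k-\alpha g_k+\beta(x_k-x_{k-1}),\qquad g_k=\frac1B\sum_{j\in S_k}\frac{1}{p_j}\,a_j(a_j^{\mathsf T}x_k-b_j). \tag{1.1}$$
Each list $S_k$ consists of $B$ indices. All indices are drawn independently, and $j$ has probability $p_j>0$. We work under the sampling condition of Bollapragada et al. (2022).

**Assumption 1.1.** There is $\eta\ge1$ such that $\eta p_j\ge\|a_j\|^2/\|A\|_{\mathsf F}^2$ for all $j$.

Row-norm sampling, $p_j=\|a_j\|^2/\|A\|_{\mathsf F}^2$, has $\eta=1$.

For consistent systems there are two natural benchmarks. Deterministic heavy ball momentum (HBM) with Polyak's parameters
$$\alpha=\frac{4}{(\sqrt{\lambda_{\max}}+\sqrt{\lambda_{\min}})^2},\qquad \sqrt\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1} \tag{1.2}$$
converges at rate $\sqrt\beta$, so it needs $O(\sqrt\kappa)$ iterations per digit of accuracy. The randomized Kaczmarz method (RK) needs $O(d\bar\kappa)$ rows per digit (Strohmer and Vershynin, 2009). To meet both benchmarks, Minibatch-HBM would have to accelerate with $B$ of order $d\bar\kappa/\sqrt\kappa$.

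Bollapragada et al. (2022) proved acceleration for $B\gtrsim\eta d\log(d)\bar\kappa\sqrt\kappa$. They asked whether the additional factor of $\kappa$ is forced when nothing is assumed about $A$.

### 1.1 Contributions

We show that both benchmarks can be met for every matrix. A simplified form of our results follows.

**Theorem 1.2.** *Suppose $Ax^*=b$, and let $B\ge1$ be any batch size.*

*(a) Put $T=\max\{5,\ \sqrt\kappa,\ 5\eta d\bar\kappa/B\}$. There are explicit parameters $\alpha>0$ and $\beta\in(0,1)$ such that, for all $k\ge0$,*
$$\mathbb E f(x_{k+1})\le10\,e^{-2k/T}f(x_0),\qquad \mathbb E\|x_{k+1}-x^*\|\le\sqrt{10\kappa}\;e^{-k/T}\|x_0-x^*\| .$$

*(b) Suppose that some choice of $\alpha$, $\beta$ and sampling probabilities gives $\mathbb E\|x_k-x^*\|^2=O(e^{-2k/T'})$ from every starting point, where $T'>0$. Then*
$$2T'+1\ge\max\Big\{\sqrt\kappa,\ \frac{d\bar\kappa-\kappa}{B}\Big\}.$$

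Part (a) is proved in Corollary 3.4 and part (b) in Theorem 3.6.

**Remark 1.3.** The ratio $d\bar\kappa/\kappa=\|A\|_{\mathsf F}^2/\|A\|^2$ is the stable rank of $A$. When it is at least two and $\eta=1$, parts (a) and (b) agree up to an absolute constant, for each matrix individually.

The full results are more precise in three ways.

- **An exact threshold.** For any $\alpha$, $\beta$ and target rate, we give a batch size that is sufficient for every problem with a given spectrum and a given $\eta$ (Theorem 3.2). The same batch size is necessary for one such problem (Theorem 3.7).
- **Optimal constants.** After optimizing over $\alpha$ and $\beta$, we bound the critical batch size from both sides. Both leading constants are asymptotically attained (Corollary 3.9).
- **The origin of the factor $\kappa$.** With the parameters (1.2), or the perturbed version used by Bollapragada et al., this factor is necessary in the worst case for mean-square acceleration (Corollary 3.10). It disappears once the step-size is reduced by a constant factor and the momentum is adjusted.

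### 1.2 Literature review

Table 1 summarizes the most relevant guarantees.

| Algorithm | Iterations | Rows per iteration | Reference |
|---|---|---|---|
| HBM | $\sqrt\kappa$ | $n$ | Polyak (1964) |
| RK | $d\bar\kappa$ | $1$ | Strohmer and Vershynin (2009) |
| Minibatch-HBM | $\sqrt\kappa$ | $B\gtrsim d\log(d)\bar\kappa\sqrt\kappa$ | Bollapragada et al. (2022) |
| Minibatch-HBM | $\sqrt{d\bar\kappa}+d\bar\kappa/B$ | any $B$ | Garg and Dereziński (2026) |
| Minibatch-HBM | $\sqrt\kappa+d\bar\kappa/B$ | any $B$ | this paper |

*Table 1. Guarantees for an arbitrary consistent system with row-norm sampling. Constants and logarithms in the iteration counts are omitted.*

**Minibatch-HBM for arbitrary matrices.** Loizou and Richtárik (2020) obtained an accelerated rate for the expected iterates and a non-accelerated rate in mean square. Bollapragada et al. (2022) obtained acceleration in expected norm by diagonalizing the transition matrix and applying concentration bounds for matrix products. Dang et al. (2024) give further large-batch results for noisy quadratics.

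The closest upper bound is that of Garg and Dereziński (2026). It allows any batch size and also covers Nesterov momentum. For RK-type sampling it gives $O\big((d\bar\kappa/B+\sqrt{d\bar\kappa})\log(d\bar\kappa/\epsilon)\big)$ iterations to reach relative mean-square error $\epsilon$. Theorem 1.2 gives $O\big((d\bar\kappa/B+\sqrt\kappa)\log(\kappa/\epsilon)\big)$. The term at which the bound saturates is smaller by the square root of the stable rank, which can be of order $\sqrt d$.

**Random data and lower bounds.** The scale $d\bar\kappa/\sqrt\kappa$ is due to Lee et al. (2022). They proved matching upper and lower bounds for the limiting dynamics on left-orthogonally invariant random matrices, with $B$ proportional to $n$. Their step-size, like ours, is smaller than Polyak's.

Morwani et al. (2026) proved lower bounds on the contraction rate in linear regression with arbitrary covariance, with a transition at the same scale. Wang et al. (2026) determined the stability region for Gaussian features, and noted that upper bounds matching those of Morwani et al. were open. The order of our lower bound is therefore not new. What we add is an asymptotically optimal constant, valid for each fixed matrix and all sampling probabilities.

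**Other accelerated methods.** Woodworth and Srebro (2021) and Ilandarideva et al. (2023) show that other accelerated schemes can be optimal in iterations and samples simultaneously, for general convex objectives. Our subject is the unmodified iteration (1.1) with constant parameters.

**Techniques.** Quadratic Lyapunov functions for momentum methods are standard; see Lessard et al. (2016) and Orvieto (2023). It is also classical to express mean-square stability through the spectral radius of a positive operator (Damm, 2004). For SGD without momentum, Défossez and Bach (2015) describe the largest stable step-size by a quadratic form on symmetric matrices and bound it using the trace. Proposition 3.5 extends that idea to momentum and to a prescribed rate. The sums $\Gamma_{ii}$ in its proof are weighted versions of the stationary variances computed by Can et al. (2019).

### 1.3 Notation

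The eigenvalues of $H$ are $\lambda_1,\dots,\lambda_d$. We set
$$R=\eta\|A\|_{\mathsf F}^2=\eta d\bar\kappa\,\lambda_{\min},$$
and note that $R>\lambda_{\max}$ because $d\ge2$. The Loewner order is written $\preceq$, and $\|u\|_D^2=u^{\mathsf T}Du$. The error, the gradient noise and the optimal residual are
$$e_k=x_k-x^*,\qquad \xi_k=g_k-He_k,\qquad r=Ax^*-b .$$
Thus $\|e_k\|_H^2=2(f(x_k)-f(x^*))$. We write $\mathbb E_k$ for expectation conditional on $S_1,\dots,S_{k-1}$, so that $\mathbb E_k\xi_k=0$. For a consistent system, the *mean-square rate* is
$$\operatorname{rate}(\alpha,\beta,B)=\sup_{x_0}\ \limsup_{k\to\infty}\big(\mathbb E\|e_k\|^2\big)^{1/(2k)} .$$

## 2. Preliminaries

By (1.1), the errors satisfy
$$e_{k+1}=t(H)e_k-\beta e_{k-1}-\alpha\xi_k,\qquad t(\lambda)=1+\beta-\alpha\lambda. \tag{2.1}$$
In this section we rewrite this recursion in terms of a target rate.

### 2.1 The interval attached to a target rate

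Given $\alpha$, $\beta$ and a target rate $\rho\in(0,1)$, define
$$\zeta=\frac\beta\rho,\qquad s=\frac{1-\rho}{1+\rho},\qquad \ell=\frac{(1-\rho)(1-\zeta)}{\alpha},\qquad L=\frac{(1+\rho)(1+\zeta)}{\alpha},\qquad \Delta=\frac\ell s-sL .$$
Expanding the products gives
$$\alpha(L+\ell)=2(1+\beta),\qquad \alpha(L-\ell)=2(\rho+\zeta),\qquad \alpha\Delta=2(\rho-\zeta), \tag{2.2}$$
$$\alpha(\lambda-\ell)=\rho+\zeta-t(\lambda),\qquad \alpha(L-\lambda)=\rho+\zeta+t(\lambda). \tag{2.3}$$

We call $(\alpha,\beta,\rho)$ *admissible* if
$$|\zeta|<\rho\qquad\text{and}\qquad \ell<\lambda_{\min}\le\lambda_{\max}<L .$$
In that case $\ell>0$ and $\Delta>0$. The first step in the proof of Proposition 3.5 shows that the triple is admissible whenever deterministic HBM converges at a rate below $\rho$.

For an admissible triple and $\lambda\in(\ell,L)$, define
$$c(\lambda)=\frac{L+\ell-2\lambda}{L-\ell},\qquad h(\lambda)=\frac{\rho-\zeta}{\rho+\zeta}\,(\lambda-\ell)(L-\lambda),$$
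$$\psi(\lambda)=\frac{\lambda(L-\ell)}{(\lambda-\ell)(L-\lambda)}=\frac{\ell}{\lambda-\ell}+\frac{L}{L-\lambda} .$$
The function $h$ will measure how much noise an eigendirection can absorb while still converging at rate $\rho$.

The function $\psi$ is convex and exceeds $1$. We put
$$\Psi=\max_i\psi(\lambda_i)=\max\{\psi(\lambda_{\min}),\psi(\lambda_{\max})\}.$$
From (2.2) and $1-c^2=4(\lambda-\ell)(L-\lambda)/(L-\ell)^2$ we obtain
$$t=(\rho+\zeta)c,\qquad (\rho^2-\zeta^2)(1-c^2)=\alpha^2h,\qquad h=\frac{\Delta\lambda}{\psi},\qquad 1-c^2=\frac{2\alpha\lambda}{(\rho+\zeta)\psi}\ge\frac{\alpha\lambda}{\psi}. \tag{2.4}$$

### 2.2 A family of parameter choices

Since $h$ vanishes at $\ell$ and $L$, the spectrum should stay away from both endpoints. The following choice leaves the same relative gap at each end. For $K\ge\kappa$ and $0<\theta<\tau<1$, set
$$\rho=\frac{\sqrt K-\theta}{\sqrt K+\theta},\qquad \zeta=\frac{\theta\sqrt K-\tau^2}{\theta\sqrt K+\tau^2},\qquad \beta=\rho\zeta,\qquad \alpha=\frac{\tau(1+\rho)(1+\zeta)}{K\lambda_{\min}} . \tag{2.5}$$
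Polyak's parameters are the limiting case $K=\kappa$, $\theta=\tau=1$.

**Lemma 2.1.** *The triple (2.5) is admissible, with $s=\theta/\sqrt K$, $\ell=\tau\lambda_{\min}$ and $L=K\lambda_{\min}/\tau$. Moreover,*
$$\Delta=\lambda_{\min}\sqrt K\,\frac{\tau^2-\theta^2}{\theta\tau},\qquad \Psi\le\frac{1+1/K}{1-\tau},\qquad \frac{1-\zeta}{1-\rho}\le\frac{\tau^2}{\theta^2}.$$

*Proof.* The values of $s$ and $L$ are immediate. Also $\ell/L=s(1-\zeta)/(1+\zeta)=\tau^2/K$, which gives $\ell$ and then $\Delta$. Both $L-\ell$ and $\Delta$ are positive, so (2.2) gives $|\zeta|<\rho$. Hence the triple is admissible.

The spectrum lies in $[\lambda_{\min},K\lambda_{\min}]$, and
$$\psi(\lambda_{\min})=\psi(K\lambda_{\min})=\frac1{1-\tau}+\frac{\tau}{K-\tau}\le\frac{1+1/K}{1-\tau},$$
because $K-\tau\ge K(1-\tau)$. Convexity gives the bound on $\Psi$. Finally,
$$\frac{1-\zeta}{1-\rho}=\frac{\ell}{s^2L}\cdot\frac{1+\zeta}{1+\rho}\le\frac{\ell}{s^2L}=\frac{\tau^2}{\theta^2}.\qquad\square$$

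### 2.3 An energy identity

Fix an admissible triple and put $C=c(H)$, so that $I-C^2$ is positive definite. Let $D$ be a symmetric positive definite matrix that commutes with $H$. We take $D=I$ everywhere except in Corollary 3.9(c). Define
$$V_D(u,v)=u^{\mathsf T}Du-2\zeta\,u^{\mathsf T}DCv+\zeta^2v^{\mathsf T}Dv .$$
Completing the square in either variable gives
$$V_D(u,v)=\|Cu-\zeta v\|_D^2+u^{\mathsf T}D(I-C^2)u=\|u-\zeta Cv\|_D^2+\zeta^2v^{\mathsf T}D(I-C^2)v . \tag{2.6}$$

**Lemma 2.2.** *For every $k\ge1$,*
$$\mathbb E_kV_D(e_{k+1},e_k)=\rho^2V_D(e_k,e_{k-1})+\alpha^2\Big(\mathbb E_k\|\xi_k\|_D^2-e_k^{\mathsf T}Dh(H)e_k\Big).$$

*Proof.* Since $t(H)=(\rho+\zeta)C$ and $\beta=\rho\zeta$, the recursion (2.1) reads
$$e_{k+1}-\zeta Ce_k=\rho\,(Ce_k-\zeta e_{k-1})-\alpha\xi_k .$$
The second form in (2.6), together with $\mathbb E_k\xi_k=0$, gives
$$\mathbb E_kV_D(e_{k+1},e_k)=\rho^2\|Ce_k-\zeta e_{k-1}\|_D^2+\alpha^2\mathbb E_k\|\xi_k\|_D^2+\zeta^2e_k^{\mathsf T}D(I-C^2)e_k .$$
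By the first form in (2.6), the first term on the right equals $\rho^2V_D(e_k,e_{k-1})-\rho^2e_k^{\mathsf T}D(I-C^2)e_k$. It remains to use $(\rho^2-\zeta^2)(I-C^2)=\alpha^2h(H)$. $\square$

## 3. Main results

Our upper bounds use only the unbiasedness of $g_k$ and the following standard variance estimate.

**Lemma 3.1.** *For every $k\ge1$,*
$$\mathbb E_k\|\xi_k\|^2\le\frac1B\Big(e_k^{\mathsf T}H(RI-H)e_k+R\|r\|^2\Big).$$

*Proof.* Conditionally on $x_k$, the vector $g_k$ is an average of $B$ independent copies of a vector with mean $He_k$. Therefore
$$B\,\mathbb E_k\|\xi_k\|^2=\sum_{j=1}^n\frac{\|a_j\|^2}{p_j}(a_j^{\mathsf T}x_k-b_j)^2-\|He_k\|^2\le R\|Ax_k-b\|^2-\|He_k\|^2 .$$
Since $A^{\mathsf T}r=0$, we have $\|Ax_k-b\|^2=\|e_k\|_H^2+\|r\|^2$. $\square$

For an admissible triple, define the threshold
$$B^*(\alpha,\beta,\rho)=\max_i\frac{\lambda_i(R-\lambda_i)}{h(\lambda_i)}=\frac{\rho^2+\beta}{\rho^2-\beta}\ \max_i\frac{\lambda_i(R-\lambda_i)}{(\lambda_i-\ell)(L-\lambda_i)} . \tag{3.1}$$
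Because $h=\Delta\lambda/\psi$, it satisfies
$$\frac{(R-\lambda_{\max})\Psi}{\Delta}\le B^*\le\frac{R\Psi}{\Delta}. \tag{3.2}$$

We can now state the main theorem.

**Theorem 3.2.** *Suppose $Ax^*=b$, the triple $(\alpha,\beta,\rho)$ is admissible, and $B\ge B^*(\alpha,\beta,\rho)$. Put $Q=\Psi(1-\zeta)/(1-\rho)$. Then, for all $k\ge0$,*
$$\mathbb E\|e_{k+1}\|_H^2\le Q\rho^{2k}\|e_0\|_H^2,\qquad \mathbb E\|e_{k+1}\|\le\sqrt{Q\kappa}\,\rho^k\|e_0\| .$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ the bound $\|e_{k+1}\|_H^2\le\delta^{-1}Q\rho^{2k}\|e_0\|_H^2$ holds for all $k\ge0$ simultaneously.*

**Remark 3.3.** The theorem lowers the batch size in the main theorem of Bollapragada et al. (2022) for every parameter choice for which that theorem gives convergence.

Their result assumes $4\beta>t(\lambda_i)^2$ for all $i$. It gives the rate $\rho=e^u\sqrt\beta$, where $u=\log(k^*)/k^*\in(0,1/e]$ for a free parameter $k^*>1$, and it requires at least
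$$B\ge16e\log(2d)\,\frac{R\lambda_{\max}\alpha^2M^2}{\beta u}.$$
Here $M$ is at least the condition number of each matrix $\begin{pmatrix}z_i&\bar z_i\\1&1\end{pmatrix}$, where $z_i$ is a root of $z^2-t(\lambda_i)z+\beta$. This matrix has norm at least $1$ and determinant of modulus $(4\beta-t(\lambda_i)^2)^{1/2}$. Hence $4\beta-t(\lambda_i)^2\ge M^{-2}$.

Suppose $\rho<1$. By (2.3) and $(\rho+\zeta)^2\ge4\beta$, the triple is admissible and $\alpha^2(\lambda_i-\ell)(L-\lambda_i)\ge M^{-2}$. Also $(\rho-\zeta)/(\rho+\zeta)=\tanh u\ge u/2$. Thus $B^*\le2R\lambda_{\max}\alpha^2M^2/u$, which is smaller than their requirement by a factor of at least $8e\log(2d)$.

*Proof of Theorem 3.2.* Write $V_k=V_I(e_k,e_{k-1})$. The condition $B\ge B^*$ says that $H(RI-H)/B\preceq h(H)$. Lemmas 2.2 and 3.1, with $r=0$, then give
$$\mathbb E_kV_{k+1}\le\rho^2V_k . \tag{3.3}$$
By (2.6) and the last relation in (2.4),
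$$V_k\ge e_k^{\mathsf T}(I-C^2)e_k\ge\frac\alpha\Psi\|e_k\|_H^2 . \tag{3.4}$$

Since $e_1=e_0$, we have $V_1=e_0^{\mathsf T}\big((1+\zeta^2)I-2\zeta C\big)e_0$. We claim that
$$1+\zeta^2-2\zeta c(\lambda)\le\frac{1-\zeta}{1-\rho}\,\alpha\lambda\qquad(\ell\le\lambda\le L).$$
Both sides are affine in $\lambda$, so it suffices to check the endpoints. At $\lambda=\ell$ both equal $(1-\zeta)^2$. At $\lambda=L$ the left side is $(1+\zeta)^2\le\alpha L$, while $(1-\zeta)/(1-\rho)\ge1$. Therefore
$$V_1\le\frac{1-\zeta}{1-\rho}\,\alpha\|e_0\|_H^2 . \tag{3.5}$$

The first bound follows from (3.3)–(3.5). The second follows from Jensen's inequality and $\lambda_{\min}\|e\|^2\le\|e\|_H^2\le\lambda_{\max}\|e\|^2$.

Finally, $Z_k=\rho^{-2k}V_{k+1}$ is a nonnegative supermartingale with deterministic initial value $V_1$. Ville's maximal inequality gives $\mathbb P(\sup_kZ_k>V_1/\delta)\le\delta$. Together with (3.4) and (3.5), this proves the last assertion. $\square$

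The proof applies to any unbiased gradient estimator that satisfies the inequality of Lemma 3.1 for some $R$. One example is the class of stochastic contractions of Garg and Dereziński (2026) with positive definite mean, where $R=1$. Another is noiseless regression with Gaussian rows of covariance $H$, where $R=\operatorname{tr}H+2\lambda_{\max}$.

We now insert the parameters (2.5). Define
$$\phi(\theta,\tau)=\frac{\theta\tau}{(\tau^2-\theta^2)(1-\tau)} .$$

**Corollary 3.4.** *Suppose $Ax^*=b$.*

*(a) With the parameters (2.5), the conclusions of Theorem 3.2 hold whenever*
$$B\ge\Big(1+\frac1K\Big)\phi(\theta,\tau)\,\frac{\eta d\bar\kappa}{\sqrt K}.$$
*Moreover, $\rho\le e^{-2\theta/\sqrt K}$ and $Q\le(1+1/K)\,\tau^2/(\theta^2(1-\tau))$.*

*(b) Theorem 1.2(a) holds with $\theta=1/2$, $\tau=3/4$ and $K=T^2$.*

*(c) Let $\epsilon\in(0,1)$, $\kappa\ge2/\epsilon$ and $B\le\sqrt{2\epsilon}\,\eta d\bar\kappa/\sqrt\kappa$. Then there are parameters for which*
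$$\mathbb Ef(x_{k+1})\le\frac6\epsilon\,\exp\Big(-(1-\epsilon)\frac{Bk}{\eta d\bar\kappa}\Big)f(x_0)\qquad(k\ge0).$$

*Proof.* (a) Combine Lemma 2.1, the upper bound in (3.2), and $(1-s)/(1+s)\le e^{-2s}$.

(b) Here $K\ge\max\{25,\kappa\}$ and $\phi(1/2,3/4)=4.8$. The requirement in (a) is therefore at most $4.992\,\eta d\bar\kappa/T\le B$. Also $\rho\le e^{-1/T}$ and $Q\le9.36$. Since $\theta\sqrt K>\tau^2$, we have $\beta\in(0,1)$.

(c) Take
$$\tau=\frac12,\qquad \theta=\sqrt{\epsilon/8},\qquad \sqrt K=\frac{4\theta\,\eta d\bar\kappa}{(1-\epsilon)B}.$$
Then $K\ge\kappa\ge2/\epsilon$ and $\phi(\theta,\tau)=4\theta/(1-\epsilon/2)$. The requirement in (a) follows from $(1+\epsilon/2)(1-\epsilon)\le1-\epsilon/2$. Finally, $Q\le6/\epsilon$ and $4\theta/\sqrt K=(1-\epsilon)B/(\eta d\bar\kappa)$. $\square$

To compare with Bollapragada et al., fix $c_0\in(0,2)$ and take $K=\kappa$ and $c_0/2<\theta<\tau<1$. For large $\kappa$, part (a) gives the rate $1-c_0/\sqrt\kappa$ in expected norm as soon as $B\ge2\phi(\theta,\tau)\,\eta d\bar\kappa/\sqrt\kappa$. They reach the same conclusion for $B\gtrsim\eta d\log(d)\bar\kappa\sqrt\kappa$.

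Part (c) concerns batches well below this size. For $\eta=1$ it shows that one iteration achieves the rate guaranteed for $B$ sequential RK steps, up to a factor $1-\epsilon$ in the exponent.

### 3.1 Lower bounds

In this subsection and the next, $Ax^*=b$. Then $\xi_k=W_ke_k$, where
$$W_k=\frac1B\sum_{j\in S_k}\frac{a_ja_j^{\mathsf T}}{p_j}-H .$$
These matrices are independent copies of a symmetric random matrix $W$ with mean zero. The proof of Theorem 3.2 shows that $\mathbb EW^2\preceq h(H)$ is sufficient for the rate $\rho$. The next result shows, in particular, that the trace of this inequality is necessary for any faster rate.

**Proposition 3.5.** *Suppose $\operatorname{rate}(\alpha,\beta,B)<\rho<1$. Then $(\alpha,\beta,\rho)$ is admissible, and every orthogonal projector $\Pi$ that commutes with $H$ satisfies*
$$\mathbb E\|\Pi W\Pi\|_{\mathsf F}^2\le\operatorname{tr}\big(\Pi\,h(H)\big).$$

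*Proof.* **Step 1: admissibility.** Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. Let $z,z'$ be the roots of $\chi_\lambda(y)=y^2-t(\lambda)y+\beta$. Start from $e_0=v$ and put $m_k=v^{\mathsf T}\mathbb Ee_k$. Then $m_0=m_1=1$, and (2.1) gives
$$m_{k+1}-z'm_k=z(m_k-z'm_{k-1})=z^k(1-z').$$
Here $z'\ne1$, because $\chi_\lambda(1)=\alpha\lambda>0$. Since $m_k^2\le\mathbb E\|e_k\|^2$, it follows that $|z|<\rho$. By symmetry, $|z'|<\rho$.

Consequently $|\beta|=|zz'|<\rho^2$ and $\chi_\lambda(\pm\rho)>0$. By (2.3),
$$\chi_\lambda(\rho)=\rho\alpha(\lambda-\ell),\qquad \chi_\lambda(-\rho)=\rho\alpha(L-\lambda). \tag{3.6}$$
Hence $\ell<\lambda<L$ for every eigenvalue, and the triple is admissible.

**Step 2: a positive operator.** Define polynomials in $\lambda$ by $P_{-1}=0$, $P_0=1$ and $P_{m+1}=tP_m-\beta P_{m-1}$. Solving (2.1) gives
$$e_k=\mathbb Ee_k-\alpha\sum_{j=1}^{k-1}P_{k-1-j}(H)\,W_je_j .$$
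On the space of real symmetric matrices, define
$$\mathcal N(Y)=\mathbb E[WYW],\qquad \mathcal G(Y)=\alpha^2\sum_{m\ge0}\rho^{-2m-2}P_m(H)\,Y\,P_m(H).$$
The series converges by Step 1. Both maps preserve the Loewner order.

Let $\Sigma_k$ be the sum of $\mathbb E[e_ke_k^{\mathsf T}]$ over $d$ initial errors that form an orthonormal basis. The vectors $W_je_j$ are martingale differences, and $W_j$ is independent of $e_j$. Therefore
$$\Sigma_k=F_k+\alpha^2\sum_{j=1}^{k-1}P_{k-1-j}(H)\,\mathcal N(\Sigma_j)\,P_{k-1-j}(H),$$
where $F_k\succeq0$ collects the contributions of the means and $F_1=I$.

By hypothesis, the series $X=\sum_{k\ge1}\rho^{-2(k-1)}\Sigma_k$ converges. Summing the last display with these weights gives
$$X\succeq I+\mathcal G\mathcal N(X).$$
Hence $X\succeq I$ and $\mathcal G\mathcal N(X)\preceq(1-1/\|X\|)X$. Every symmetric $Y$ satisfies $-\|Y\|X\preceq Y\preceq\|Y\|X$, so $(\mathcal G\mathcal N)^m(Y)\to0$. The spectral radius of $\mathcal G\mathcal N$ is thus less than $1$.

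**Step 3: computing $\mathcal G$.** Work in an orthonormal basis that diagonalizes both $H$ and $\Pi$. In this basis, $\mathcal G$ multiplies the $(i,j)$ entry by
$$\Gamma_{ij}=\frac{\alpha^2}{\rho^2}\sum_{m\ge0}\rho^{-2m}P_m(\lambda_i)P_m(\lambda_j).$$
Let $\rho y_1,\rho y_2$ be the roots of $\chi_{\lambda_i}$, and let $\rho w_1,\rho w_2$ be the roots of $\chi_{\lambda_j}$. The numbers $y_1,y_2,w_1,w_2$ lie in the open unit disc, and $y_1y_2=w_1w_2=\zeta/\rho$.

For distinct roots, $\rho^{-m}P_m(\lambda_i)=(y_1^{m+1}-y_2^{m+1})/(y_1-y_2)$, and similarly for $\lambda_j$. Summing four geometric series gives
$$\Gamma_{ij}=\frac{\alpha^2}{\rho^2}\cdot\frac{1-\zeta^2/\rho^2}{(1-y_1w_1)(1-y_1w_2)(1-y_2w_1)(1-y_2w_2)} .$$
This formula extends to repeated roots by continuity.

The four factors in the denominator have positive real part, and the non-real ones occur in conjugate pairs. Hence $\Gamma_{ij}=\Gamma_{ji}>0$. So $\mathcal G$ is self-adjoint and positive definite for the inner product $\langle Y,Y'\rangle=\operatorname{tr}(YY')$.

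For $i=j$, the product of the four factors is
$$(1-\zeta/\rho)^2(1-y_1^2)(1-y_2^2)=(1-\zeta/\rho)^2\,\frac{\chi_{\lambda_i}(\rho)\,\chi_{\lambda_i}(-\rho)}{\rho^4}.$$
With (3.6), this gives $\Gamma_{ii}=1/h(\lambda_i)$.

**Step 4: symmetrization.** The map $\mathcal N$ is self-adjoint because $W$ is symmetric. So $\mathcal G^{1/2}\mathcal N\mathcal G^{1/2}$ is self-adjoint. It is similar to $\mathcal G\mathcal N$, so by Step 2 its eigenvalues are less than $1$. It follows that
$$\langle Y,\mathcal N(Y)\rangle\le\langle Y,\mathcal G^{-1}(Y)\rangle$$
for all symmetric $Y$. For $Y=\Pi$, the left side is $\mathbb E\|\Pi W\Pi\|_{\mathsf F}^2$ and the right side is $\operatorname{tr}(\Pi h(H))$. $\square$

Taking $\Pi=I$ gives a bound that applies to every problem.

**Theorem 3.6.** *For any $A$, any sampling probabilities and any $\alpha,\beta$, suppose that $\operatorname{rate}(\alpha,\beta,B)\le\rho$ with $\rho\in(0,1)$. Then $s=(1-\rho)/(1+\rho)$ satisfies*
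$$\frac1s-s\kappa\ge\frac{d\bar\kappa-\kappa}{B}. \tag{3.7}$$
*In particular, Theorem 1.2(b) holds.*

*Proof.* Inequality (3.7) is continuous in $\rho$, so we may assume that the rate is strictly less than $\rho$. By the Cauchy–Schwarz inequality, $\sum_j\|a_j\|^4/p_j\ge(\operatorname{tr}H)^2$. Therefore
$$\mathbb E\|W\|_{\mathsf F}^2=\frac1B\Big(\sum_j\frac{\|a_j\|^4}{p_j}-\operatorname{tr}(H^2)\Big)\ge\frac{(\operatorname{tr}H-\lambda_{\max})\operatorname{tr}H}{B}.$$
On the other hand, Proposition 3.5, the relation $h=\Delta\lambda/\psi\le\Delta\lambda$ and admissibility give
$$\mathbb E\|W\|_{\mathsf F}^2\le\Delta\operatorname{tr}H\le\Big(\frac{\lambda_{\min}}s-s\lambda_{\max}\Big)\operatorname{tr}H .$$
Dividing by $\lambda_{\min}\operatorname{tr}H$ proves (3.7).

The right side of (3.7) is positive, so $1/s\ge\max\{\sqrt\kappa,(d\bar\kappa-\kappa)/B\}$. For $\rho=e^{-1/T'}$ we have $1/s=1+2/(e^{1/T'}-1)\le1+2T'$. This gives Theorem 1.2(b). $\square$

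Taking $\Pi$ of rank one shows that the threshold (3.1) is exact. Given $\lambda_1,\dots,\lambda_d>0$ and $\eta\ge1$, define the *diagonal problem* as follows. For $i\le d$, row $i$ is $\sqrt{\lambda_i}$ times the $i$th coordinate vector, and $p_i=\lambda_i/R$. If $\eta>1$, there is also a zero row, with probability $1-1/\eta$. Assumption 1.1 holds.

The number of rows can be made as large as desired. Replacing each row by $m$ copies scaled by $m^{-1/2}$, each with probability $p_j/m$, does not change the law of the iterates.

**Theorem 3.7.** *Fix $\lambda_1,\dots,\lambda_d$, $\eta$, $\alpha$, $\beta$, $B$ and $\rho\in(0,1)$. The following are equivalent.*

1. *$\operatorname{rate}(\alpha,\beta,B)\le\rho$ for every consistent problem with this spectrum that satisfies Assumption 1.1 with this $\eta$.*
2. *$\operatorname{rate}(\alpha,\beta,B)\le\rho$ for the diagonal problem.*
3. *The triple $(\alpha,\beta,\rho)$ is admissible and $B\ge B^*(\alpha,\beta,\rho)$.*

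**Remark 3.8.** Theorems 3.6 and 3.7 concern the mean square. In the worst case, the order $\eta d\bar\kappa/\sqrt\kappa$ is also necessary in expected norm, by the familiar argument that a rare row may never be drawn.

In the diagonal problem, let $e_0$ be a coordinate vector belonging to $\lambda_{\min}$. The corresponding row is missed by the first $k$ batches with probability $(1-1/(\eta d\bar\kappa))^{Bk}$. Any method that moves only within the span of the sampled rows therefore satisfies
$$\mathbb E\|e_{k+1}\|^q\ge\Big(1-\frac1{\eta d\bar\kappa}\Big)^{Bk}\qquad(q=1,2).$$
By Bernoulli's inequality, the rate $1-c_0/\sqrt\kappa$ in expected norm requires $B\ge c_0\eta d\bar\kappa/\sqrt\kappa$. The case $q=2$ shows that the exponent in Corollary 3.4(c) is asymptotically optimal among all such methods.

*Proof of Theorem 3.7.* Theorem 3.2 shows that 3 implies 1, and 1 trivially implies 2.

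Assume 2. In the diagonal problem, $W_{ii}=(R/B)N_i-\lambda_i$, where $N_i$ is binomial with parameters $B$ and $\lambda_i/R$. Thus $\mathbb EW_{ii}^2=\lambda_i(R-\lambda_i)/B$.

Take $\tilde\rho\in(\rho,1)$, and mark the quantities attached to $(\alpha,\beta,\tilde\rho)$ with a tilde. Apply Proposition 3.5 to the coordinate projectors and use (2.4). This shows that $(\alpha,\beta,\tilde\rho)$ is admissible and that
$$0<\frac{\alpha^2\lambda_i(R-\lambda_i)}{B}\le(\tilde\rho^2-\tilde\zeta^2)\big(1-\tilde c(\lambda_i)^2\big)\qquad(i=1,\dots,d).$$
Both factors on the right lie in $(0,1]$, so both stay bounded away from zero as $\tilde\rho\downarrow\rho$.

The first factor gives $|\zeta|<\rho$. Hence $L>\ell$ by (2.2), and $\tilde c(\lambda_i)$ converges to $(L+\ell-2\lambda_i)/(L-\ell)$. The second factor then gives $\ell<\lambda_i<L$. So $(\alpha,\beta,\rho)$ is admissible, and the limiting inequalities say that $B\ge B^*$. $\square$

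### 3.2 The critical batch size

For $\theta\in(0,1)$, let
$$\rho_\theta=\frac{\sqrt\kappa-\theta}{\sqrt\kappa+\theta},\qquad \Phi(\theta)=\min_{\theta<\tau<1}\phi(\theta,\tau).$$
For large $\kappa$, the rate $\rho_\theta$ corresponds to a fraction $\theta$ of the speed of optimally tuned HBM. Let $B_\theta$ be the least batch size for which some $\alpha,\beta$ give $\operatorname{rate}(\alpha,\beta,B)\le\rho_\theta$.

**Corollary 3.9.** *(a) For every consistent problem,*
$$\frac{\theta}{1-\theta^2}\cdot\frac{d\bar\kappa-\kappa}{\sqrt\kappa}\ \le\ B_\theta\ \le\ \Big\lceil\Big(1+\frac1\kappa\Big)\Phi(\theta)\,\frac{\eta d\bar\kappa}{\sqrt\kappa}\Big\rceil .$$

*(b) For the diagonal problem, $B_\theta\ge\Phi(\theta)\,(\eta d\bar\kappa-\kappa)/\sqrt\kappa$.*

*(c) For each $\kappa>1$ there are problems with condition number $\kappa$ and $\eta=1$, one in each dimension $d$, such that*
$$\limsup_{d\to\infty}\frac{B_\theta}{d\bar\kappa/\sqrt\kappa}\le\frac{\theta}{1-\theta^2}\cdot\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

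Thus neither leading constant in (a) can be improved when the condition number and the stable rank are large.

*Proof.* (a) Use (3.7) with $s=\theta/\sqrt\kappa$, and Corollary 3.4(a) with $K=\kappa$.

(b) Suppose the rate is at most $\rho_\theta$. By Theorem 3.7 and (3.2), the triple $(\alpha,\beta,\rho_\theta)$ is admissible and $B\ge(R-\lambda_{\max})\Psi/\Delta$. Put
$$\tau=\max\{\ell/\lambda_{\min},\ \lambda_{\max}/L\}\in(0,1).$$
Since $\psi(\lambda)\ge\max\{\lambda/(\lambda-\ell),\,L/(L-\lambda)\}$, we have $\Psi\ge1/(1-\tau)$. Also
$$0<\Delta\le\frac{\tau\lambda_{\min}}{s}-\frac{s\lambda_{\max}}{\tau}=\lambda_{\min}\sqrt\kappa\,\frac{\tau^2-\theta^2}{\theta\tau}.$$
Hence $\tau>\theta$ and $B\ge\phi(\theta,\tau)(\eta d\bar\kappa-\kappa)/\sqrt\kappa$.

(c) Let the spectrum consist of $1$, $\kappa$ and $d-2$ copies of $\sqrt\kappa$. Take one row $2^{-d/2}(\sigma_i\sqrt{\lambda_i})_{i\le d}$ for each $\sigma\in\{\pm1\}^d$, and sample uniformly. Then $H=\operatorname{diag}(\lambda_i)$ and $\eta=1$.

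Use (2.5) with $K=\kappa$, and let $D=\psi(H)$. Since $D$ is diagonal, $a_j^{\mathsf T}Da_j/p_j=\operatorname{tr}(HD)$ for every row. Therefore
$$\mathbb E[WDW]=\frac{\operatorname{tr}(HD)\,H-HDH}{B}\preceq\frac{\operatorname{tr}(HD)}{B}\,H .$$
By (2.4), $Dh(H)=\Delta H$. Lemma 2.2 and (2.6) now show that the rate is at most $\rho_\theta$ whenever $B\ge\operatorname{tr}(HD)/\Delta$.

As $d\to\infty$,
$$\frac{\operatorname{tr}(HD)}{\operatorname{tr}H}\to\psi(\sqrt\kappa)=\frac{\sqrt\kappa+\tau}{\sqrt\kappa-\tau}.$$
By Lemma 2.1, the limit superior in (c) is therefore at most
$$\frac{\theta\tau}{\tau^2-\theta^2}\cdot\frac{\sqrt\kappa+\tau}{\sqrt\kappa-\tau}.$$
Let $\tau\uparrow1$. $\square$

We can now explain the factor $\kappa$ in the earlier bound. Call $(\alpha,\beta)$ *centered* if
$$\alpha(\lambda_{\min}+\lambda_{\max})=2(1+\beta).$$
Polyak's parameters (1.2) are centered. So are those of Bollapragada et al., who apply (1.2) to an enlarged interval $[\lambda_{\min}-\gamma,\lambda_{\max}+\gamma]$.

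**Corollary 3.10.** *(a) If centered parameters give $\operatorname{rate}(\alpha,\beta,B)\le\rho_\theta$ on the diagonal problem, then*
$$B\ge\frac{\theta}{1-\theta^2}\,(\eta d\bar\kappa-\kappa)\sqrt\kappa .$$

*(b) For every consistent problem, the parameters (1.2) give $\operatorname{rate}(\alpha,\beta,B)\le\rho_\theta$ whenever $B\ge16(1-\theta)^{-3}\,\eta d\bar\kappa\sqrt\kappa$.*

*Proof.* In both parts take $\rho=\rho_\theta$.

(a) By Theorem 3.7, the triple is admissible and $B\ge B^*$. By (2.2), centering means that $L-\lambda_{\max}=\lambda_{\min}-\ell$, and this is less than $\lambda_{\min}$. Hence $\Psi\ge L/(L-\lambda_{\max})\ge\kappa$. Also
$$\Delta\le\frac{\lambda_{\min}}s-s\lambda_{\max}=\lambda_{\min}\sqrt\kappa\,\frac{1-\theta^2}{\theta}.$$
Apply the lower bound in (3.2).

(b) Here $0\le\zeta\le\sqrt\beta<\rho$ and $t(\lambda_i)^2\le4\beta=4\rho\zeta$. By (2.3),
$$\alpha^2(\lambda_i-\ell)(L-\lambda_i)\ge(\rho-\zeta)^2>0 .$$
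So the triple is admissible, and $\alpha^2h(\lambda_i)\ge(\rho-\zeta)^3/2$. Moreover,
$$\rho-\zeta\ge\rho-\sqrt\beta\ge\frac{2(1-\theta)\sqrt\kappa}{(\sqrt\kappa+1)^2},\qquad \alpha=\frac{4}{\lambda_{\min}(\sqrt\kappa+1)^2}.$$
It follows that
$$B^*\le\frac{2\alpha^2\lambda_{\max}R}{(\rho-\zeta)^3}\le\frac{4(\sqrt\kappa+1)^2}{(1-\theta)^3\sqrt\kappa}\,\eta d\bar\kappa\le\frac{16\,\eta d\bar\kappa\sqrt\kappa}{(1-\theta)^3}.$$
Apply Theorem 3.2. $\square$

For centered parameters, the relative gap between $\lambda_{\max}$ and $L$ is at most $1/\kappa$. The top eigendirection can then absorb very little noise. The choice (2.5) makes this gap a constant.

### 3.3 Inconsistent least squares problems

When $r\ne0$, the iterates converge only to a neighborhood of $x^*$. The batch size threshold is unchanged.

**Theorem 3.11.** *Let $b$ be arbitrary, let $(\alpha,\beta,\rho)$ be admissible, and let $B\ge B^*(\alpha,\beta,\rho)$. Then, for all $k\ge0$,*
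$$\mathbb E\|e_{k+1}\|_H^2\le Q\rho^{2k}\|e_0\|_H^2+\frac{\Psi\alpha R}{B(1-\rho^2)}\,\|r\|^2 .$$
*In particular, for every $B\ge1$, the parameters of Corollary 3.4(b) give*
$$\mathbb Ef(x_{k+1})-f(x^*)\le10\,e^{-2k/T}\big(f(x_0)-f(x^*)\big)+\frac{7\eta d\bar\kappa}{BT}\,f(x^*).$$

*Proof.* Lemmas 2.2 and 3.1 give $\mathbb EV_{k+1}\le\rho^2\,\mathbb EV_k+\alpha^2R\|r\|^2/B$. Iterate this inequality and apply (3.4) and (3.5), neither of which uses consistency. This proves the first bound.

For the second, note that $\alpha L=(1+\rho)(1+\zeta)\le(1+\rho)^2$. By Lemma 2.1,
$$\frac{\alpha}{1-\rho^2}\le\frac1{sL}=\frac{3}{2T\lambda_{\min}},\qquad \Psi\le4.16 .$$
The claim follows since $1.5\cdot4.16<7$ and $\|r\|^2=2f(x^*)$. $\square$

## 4. A numerical illustration

The figures in this section are evaluations of the bounds above, not simulations. Take $d=100$, $\kappa=10^4$, $\bar\kappa=5000$ and $\eta=1$. Let $\theta=1/2$, so that the target rate is $199/201$.

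By Corollary 3.4(a) with $K=\kappa$ and $\tau=3/4$, a batch of $24{,}003$ rows suffices for every such matrix. By Corollary 3.9(a), no such matrix attains this mean-square rate with fewer than $3{,}267$ rows per batch, whatever the parameters and sampling probabilities. With centered parameters, Corollary 3.10(a) shows that the diagonal problem needs more than $3.2\times10^7$ rows per batch.

## 5. Conclusion

With suitable constant parameters and row-norm sampling, Minibatch-HBM matches both the iteration count of HBM and the row count of RK per digit of accuracy, up to absolute constants, on every full-rank consistent system. The batch size at which both are matched is of order $d\bar\kappa/\sqrt\kappa$. For arbitrary parameters, formula (3.1) gives the exact worst-case threshold in mean square.

Two questions remain open. We do not know whether Theorem 3.6 and Corollary 3.10(a) have analogues for convergence in expected norm or almost surely. Also, for matrices of stable rank close to one, our upper and lower bounds separate, and we have not determined the best rate for an individual matrix.
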